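# The Optimal Streaming Delay in Growing Random Regular Digraphs When Peers Choose Their Flows Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Srikant stream at the maximum rate over a random regular digraph by having each peer match $M$ flows to its $M$ incoming edges, and redo the matching as the network changes. We ask what is possible if a peer chooses its matching once, on arrival. We fix $M\ge2$ and consider the loop-free version of their overlay, with arrivals but no departures. Under every such rule, almost all of the $N$ peers have delay at least $(1-o(1))\ln^2N/(4(M-1))$ with high probability. A parameter-free local rule gives every peer the maximum rate at all times, with delay $O(\ln^2N)$ with high probability. A second rule, which is told $N$ in advance, gives every peer the maximum rate when the network has size $N$, with high probability and with delay arbitrarily close in ratio to the lower bound.

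## I. Introduction

Start with a single peer, the source, lying on $M$ directed loops. Let further peers arrive one at a time, and let each insert itself into a random edge of each of the $M$ cycles. The result is a union of $M$ independent random Hamiltonian cycles, built with a constant amount of work per arrival [1]. If an edge carries one chunk per time slot, the largest rate that can be streamed to all peers is $M$. By Edmonds' theorem [4], this rate is attained by $M$ edge-disjoint spanning arborescences.

Kim and Srikant [2] obtained $O(\log N)$ delay on this overlay at any fixed fraction of the maximum rate. In [3], on a variant that allows loops, they obtained the maximum rate and $O(\log N)$ delay for all but a vanishing fraction of the peers. There the stream is split into $M$ flows, and each peer assigns one flow to each incoming edge. A peer recomputes its assignment whenever the state of a parent changes. So an arrival alters only $M$ edges of the overlay, but it may reroute the stream far away.

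In this paper, we ask whether this rerouting is needed. Call a rule *online* if each peer chooses its assignment on arrival and keeps it forever. For fixed $M\geq 2$, in the absence of departures, we show that online rules lose nothing in rate, and that their optimal delay at a given network size $N$ is, with high probability,
$$(1+o(1))\,\frac{\ln^2N}{4(M-1)}.$$
The lower bound holds even if each arriving peer sees the entire history. The order $\ln^2N$ is attained by a local rule that keeps all $M$ arborescences spanning after every arrival. The constant is attained by a second rule, which knows $N$ and is guaranteed to be spanning only at that size. We also show that delay $o(\ln^2N)$ requires $N^{1-o(1)}$ peers to revise their assignments. These lower bounds concern the routing model of [3]. They do not cover network coding, or schemes like [2] that spend rate on sending a flow to a peer twice.

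Apart from [3], the closest work is that of Zhu and Hajek [5], who maintain shallow trees by continual rewiring. One of their operations exchanges the parents of two peers when neither depth increases, and they observe that it stalls when depth vectors form a chain. Our safe assignments use the same comparison, and we exclude the same obstruction using expansion. The scheme of Venkatakrishnan and Viswanath [6] also rewires existing peers. Dahlmeier and Hershkowitz [7] bound the changes needed to maintain a largest arborescence forest under random arc arrivals, with no depth constraint. An arrival in our overlay is the pinching operation of Mader [8]. That arborescence packings survive pinching is classical (see [9] for this theory), and our contribution is the analysis of their depth. Section II gives the model and Section III the results. Section IV derives them from a few propositions, with the longer proofs in the appendix.

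## II. System Model

### A. Peer-Pairing Algorithm

Fix $M\ge2$ and put $c=M-1$. *Time $n$* is the moment at which there are $n$ peers. At time 1 the source has one loop in each of $M$ layers.

In *step $n$*, a new peer $w$ draws parents $u_1,\dots,u_M$ independently and uniformly from the $n$ existing peers. For each $m$ it *breaks* the layer-$m$ edge $e_m=(u_m,v_m)$, replacing it with $(u_m,w)$ and $(w,v_m)$. At each time, the layers are independent uniform Hamiltonian cycles [2].

The algorithm of [3] also lets $w$ draw itself and form a loop. A peer with a loop cannot receive rate $M$, so we exclude this choice, except where noted in Theorem 1.

### B. Flow-Assignment Algorithm

The new peer assigns the flows $1,\dots,M$ bijectively to its $M$ incoming edges. If its layer-$m$ incoming edge is broken later, it requests the same flow from its new layer-$m$ parent. Edges entering the source carry no flow. An *online rule* may base the assignment on the whole past, the parents just drawn, private randomness and $N$, but not on future draws.

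*Flow graph $f$* consists of the edges that carry flow $f$. The *depth* $d_f(v)$ is the distance from the source to $v$ in this graph. It is $\infty$ if $v$ is disconnected from the source. Every edge carries one flow, so $v$ receives flow $f$ at unit rate with delay $d_f(v)$ when this is finite [3].

An assignment is *safe* if, whenever a broken edge $e_m$ carries a flow $f$, the new peer takes $f$ from a parent $u$ with $d_f(u)\le d_f(u_m)$. A safe assignment always exists: take each such $f$ in the layer of the broken flow-$f$ edge with the shallowest tail, and place the remaining flows arbitrarily.

> **Algorithm 1: Safe Flow Assignment (SFA).**
> 1. Ask each parent for its current $M$ depths and for the flow on its broken edge.
> 2. Choose a safe assignment uniformly at random, and keep it forever.

## III. Streaming Rate and Delay

Throughout, constants may depend on $M$, and *w.h.p.* means with probability tending to one. We drop the subscript $f$ when the flow is fixed.

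Every peer other than the source has one incoming edge in flow graph $f$. The *trace* of $v$ is the sequence $a_0(v),a_1(v),\dots$ of edges met by walking backward from $v$. It stops at the source, or just before an edge would repeat. The *$k$-trace* consists of its first $k$ edges, or all of them if there are fewer.

Let primes denote depths after a step. If the trace of $v$ has no broken edge, then $d'(v)=d(v)$. Otherwise, let $a_j(v)$ be its first broken edge, and let $u$ be the parent from which $w$ takes the flow. Then
$$d'(v)=\begin{cases}d(u)+j+2&\text{if the trace of $u$ has no broken edge,}\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 1.** *Suppose the new assignment is safe.*

1. *If $d(v)<\infty$, then $d'(v)\le d(v)+1$.*
2. *If $a_j(v)$ and $a_0(y)$ are broken and $d(y)<\infty$, then $d'(v)\le d(y)+j+1$.*
3. *If all peers were connected, then all peers, including $w$, are connected after the step.*

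*Proof.* Suppose the shallowest tail of a broken flow-$f$ edge has finite depth $\delta$. Then $d(u)\le\delta$, so the trace of $u$ has no broken edge. Apply (1), using $\delta\le d(v)-j-1$ for the first claim and $\delta\le d(y)-1$ for the second. The third follows because $d'(w)=d(u)+1$, which also holds when no flow-$f$ edge is broken. ∎

Let $A_n(x)$ be the number of peers of depth at most $x$ in a given flow graph at time $n$, and put
$$D=\frac{\ln^2N}{4(M-1)}.$$

**Theorem 1.** *For every online rule, every flow and all integers $n,x\ge1$,*
$$E[A_n(x)]\le 4x^3e^{2\sqrt{(M-1)x}}.$$
*Hence, at time $N$, w.h.p. all but $o(N)$ peers have depth greater than $(\ln N-7\ln\ln N)^2/(4(M-1))$ in every flow graph. This also holds if loops are allowed as in [3].*

**Theorem 2.** *Under SFA, the flow graphs are edge-disjoint spanning arborescences at all times. At time $N$ their depths are $O(\ln^2N)$ w.h.p.*

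**Theorem 3.** *For every $\eta>0$ there is an online rule, depending on $N$ and $\eta$, under which w.h.p. the flow graphs at time $N$ are edge-disjoint spanning arborescences of depth at most $(1+\eta)D$.*

**Theorem 4.** *Suppose an algorithm may also revise earlier assignments, without knowing future draws, but at most $R=R(N)$ peers ever do so. Let $x=o(\ln^2N)$. If w.h.p. at least half of the peers have depth at most $x$ in a given flow graph at time $N$, then $R\ge N^{1-o(1)}$.*

## IV. Depth of a Flow Graph

The analysis has three steps.

**Step 1:** Arrivals keep lengthening existing paths. We show that this forces every flow graph to expand subexponentially, both below the source and below a typical edge.

**Step 2:** When a shallow edge and a deep edge are broken together, a safe assignment lifts everything below the deep edge. We show that this doubles the number of shallow peers at a cost of $O(\ln N)$ in depth.

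**Step 3:** We let shallow peers collect subtrees through all of their outgoing edges. This attains the growth rate of Step 1 up to $N^{1-O(\epsilon)}$ peers, and Step 2 then reaches the rest.

### A. Limits on Expansion

A peer at depth $x$ is pushed down with probability about $x/n$ per step. In the other direction, a peer can acquire the subtrees below edges broken at the same time as one of its own. Below a uniform edge there is, on average, at most one peer at each distance, whatever the shape of the flow graph. The two effects balance at the profile $\Lambda$ given by $\Lambda(0)=1$ and
$$x\big(\Lambda(x)-\Lambda(x-1)\big)=\Lambda(x-1)+c\sum_{z<x}\Lambda(z).\tag{2}$$
The solution is the Laguerre polynomial $L^{(1)}_x(-c)$, which grows roughly like $e^{2\sqrt{cx}}$. Appendix A turns this into a proof of Theorem 1.

We also need a bound away from the source. Let $Z_k(e)$ be the number of peers whose $k$-trace contains the edge $e$, and put $K=12M^2$.

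**Lemma 2.** *For every online rule, at time $n$ we have $E\sum_eZ_k(e)^2\le ne^{K\sqrt k}$. This remains true if, between steps, some peers permanently lose their incoming edge in the flow graph.*

The proof is in Appendix B.

*Proof of Theorem 4.* For the analysis, delete the incoming edge of a peer when it first revises its assignment. Call these peers and the source *roots*. A peer of true depth at most $x$ is either a root, or has an edge leaving a root in its $x$-trace in the reduced graph. There are at most $M(R+1)$ such edges. Cauchy–Schwarz and Lemma 2 give
$$E[A_N(x)]\le R+1+\sqrt{M(R+1)Ne^{K\sqrt x}}.$$
The left side is $\Omega(N)$ and $e^{K\sqrt x}=N^{o(1)}$, so $R\ge N^{1-o(1)}$. ∎

From now on, $J=\lceil\ln^{1.2}N\rceil$. A time $n\le N$ is *good* if $\sum_eZ_J(e)^2\le N\exp(\ln^{0.65}N)$ in every flow graph. Lemma 2 and two applications of Markov's inequality show that
$$\text{w.h.p. at most } Ne^{-\sqrt{\ln N}}\text{ times are not good.}\tag{3}$$

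A peer is *stuck* if it is disconnected and its trace has fewer than $J$ edges. Its trace then contains a cycle of length less than $J$. By Cauchy–Schwarz, for large $N$,
$$\begin{gathered}\text{at a good time with at most $\ln^2N$ cycles of length at most $J$,}\\ \text{at most $N^{2/3}$ peers are stuck.}\end{gathered}\tag{4}$$

### B. Expansion Under Safe Assignments

Two edges can be broken together only if they lie in different layers. We therefore need each flow to be spread over at least two layers.

**Proposition 1.** *There is a constant $a_0>0$ such that, under SFA, w.h.p. at time $n$ every flow has at least $a_0n$ edges in each of some two layers.*

The proof is in Appendix C.

Fix a flow. A *round* is an interval of at most $N/8$ steps, together with a *reach* $k\le J$ and a set $Y$ of connected *targets* chosen at its start. A peer is *rescued* in the round if either of the following happens:

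- its depth is less than $k$ at some time of the round;
- some step breaks both an edge of its $k$-trace and, in another layer, the incoming edge of a target.

**Proposition 2.** *Fix $a,\rho>0$, and suppose that all assignments between times $n_*\ge N/2$ and $N$ are safe. Suppose that w.h.p. the flow graph never has more than $\ln^2N$ cycles of length at most $J$. Suppose also that w.h.p. at time $n_*$ there are sets $U_1,U_2$ of at least $aN$ peers each, receiving the flow in layers $m_1\ne m_2$ respectively. Outside a single event of probability $o(1)$, the following hold for rounds in this period.*

*(a) Consider $q$ consecutive rounds with total length $t$ and reaches $k_1,\dots,k_q$. Suppose the first targets start at depth at most $x$, and each later target is an earlier target or rescued peer. At the end, all targets and rescued peers have depth at most*
$$e^{16t/N}\Big(x+\sum_ik_i+60q\ln N\Big).\tag{5}$$

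*(b) Starting from $A\to\infty$ targets, two rounds of reach 1 and length at least $\rho N$ each rescue, between them, $\Omega(A)$ peers in each of $U_1,U_2$ w.h.p.*

*(c) Suppose the targets are $A\le aN/4$ peers from each of $U_1,U_2$. A round of reach $k$ and length $\lceil16MN/(ak)\rceil$ rescues at least $2A$ peers in each, except with probability $O(e^{K\sqrt k}/A)$.*

*(d) Suppose there are at least $aN/4$ targets in each of $U_1,U_2$, and no peer is stuck during the round. A round of reach $J$ and length at least $\rho N$ w.h.p. rescues every peer present at its start. Peers arriving during the round w.h.p. exceed the bound (5) by at most $O(\ln N)$.*

The proof is in Appendix D. To let time pass we use *idle* rounds, which have reach 1 and whose rescues we ignore.

*Proof of Theorem 2.* The first claim follows from Lemma 1. In particular, there are no cycles. Proposition 1 supplies $U_1,U_2$ at time $n_*=\lceil N/2\rceil$.

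The $\lceil\ln N\rceil$ shallowest peers other than the source have depth at most $\lceil\ln N\rceil$. Apply (b) to them, with rounds of length $\lfloor N/10\rfloor$. This gives $2^{i_0}$ targets in each of $U_1,U_2$, where $i_0\to\infty$.

Next apply (c) repeatedly until there are more than $aN/4$ targets in each set. To pass from $2^i$ to $2^{i+1}$, use the reach
$$k_i=\min\big(\lceil i^{3/2}\rceil,\lceil C\ln N\rceil\big).$$
The total failure probability is $O(\sum_{i\ge i_0}e^{K\sqrt{k_i}}2^{-i})=o(1)$. For a large constant $C$, the total length is at most
$$\frac{16MN}a\Big(\sum_{i\ge i_0}i^{-3/2}+\frac{\log_2N}{C\ln N}\Big)+\log_2N\le\frac N{10}.$$

Add a bounded number of idle rounds, and apply (d) to the last $\lfloor N/10\rfloor$ steps. There are $O(\ln N)$ rounds and their reaches sum to $O(\ln^2N)$, so (5) is $O(\ln^2N)$. ∎

### C. Attaining the Optimal Constant

Fix $0<\epsilon<1/10$ and put
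$$h=\lfloor(1-\epsilon^2)D\rfloor,\qquad n_0=\lceil N/\ln\ln N\rceil,\qquad n_1=\lfloor(1-\epsilon)N\rfloor,\qquad L=\lceil\sqrt{\ln N}\rceil.$$
A peer is *$f$-near* if $d_f\le h$, and *near* if it is $f$-near for some $f$. Two peers are *close* if their undirected distance in the overlay is at most $L$.

The rule below sometimes makes unsafe assignments, so cycles may form. A cycle of a flow graph is *born* in a step if it enters and leaves the new peer in different layers.

A *careful* assignment takes each flow carried by a broken edge in the layer of such an edge with a shallowest tail. If all these tails are disconnected, it chooses one that gives birth to no cycle of length at most $J$, when possible. The other flows are placed arbitrarily. Careful assignments are safe.

> **Algorithm 2: Threshold Flow Assignment.** In step $n$:
> 1. If $n<n_0$, use SFA.
> 2. If $n_0\le n<n_1$, list the pairs $(m,f)$ for which $u_m$ is $f$-near.
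>    - If there are two or more pairs, or two parents are close, use a careful assignment.
>    - Otherwise, if there is one pair $(m,f)$, take $f$ in layer $m$ and place the other flows at random.
>    - Otherwise, use a uniformly random assignment.
> 3. If $n\ge n_1$, use a careful assignment.

The second phase adapts the rule of [3], which also copies a flow from a parent within a cutoff depth and otherwise chooses at random.

**Proposition 3.** *Under Algorithm 2, w.h.p. the following hold up to time $N$ in every flow graph. There are never more than $\ln^2N$ cycles of length at most $MJ$. Every cycle has length at least $L$. No cycle of length at most $J$ is born after time $n_1$.*

**Proposition 4.** *Under Algorithm 2, w.h.p. at time $n_1$ there are at least $N^{1-3\epsilon}$ $f$-near peers for every $f$.*

The proofs are in Appendices E and F.

*Proof of Theorem 3.* By Theorem 1, a step of the second phase has a near parent with probability $o(1)$. It also has two close parents with probability $o(1)$. So w.h.p. all but $o(N)$ of these steps use uniform assignments, and at time $n_1$ every flow has at least $N/(2M)$ edges in every layer. By Proposition 3, Proposition 2 applies with $n_*=n_1$ and $a=1/(2M)$.

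Fix a flow, and split the remaining steps into five nearly equal intervals.

In the first two intervals, apply (b) to the peers given by Proposition 4.

In the third, apply (c) with reach $\lceil C\ln N\rceil$ until there are more than $aN/4$ targets in each of $U_1,U_2$, and then idle. This takes at most $3\epsilon\log_2N+O(1)$ rounds, with total failure probability $o(1)$. The rounds fit in the interval for a constant $C$ that depends only on $M$.

In the fourth, keep the same targets. A cycle has at least $L/M$ edges in some layer. In each step, with probability at least $aL/(4MN)$, one of them is broken together with the incoming edge of a target. By Lemma 1 this connects the whole cycle to the source. So a cycle survives the interval with probability $e^{-\Omega(\epsilon L)}=o(1/\ln^2N)$. By Proposition 3, w.h.p. no peer is stuck from then on.

In the fifth, apply (d). By (5), at time $N$ every peer has depth at most
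$$e^{16\epsilon+o(1)}\big(h+O(\epsilon\ln^2N)\big)=(1+O(\epsilon))D,$$
where the implied constant depends only on $M$. Choose $\epsilon$ small in terms of $\eta$. ∎

## V. Conclusions

In the growing Hamiltonian-cycle overlay, the maximum rate can be delivered to every peer without any peer revising its flow assignment. The cost is a delay of order $\ln^2N$, and the best constant at a prescribed size $N$ is $1/(4(M-1))$.

We have not determined the constant achieved by SFA. We also do not know whether the optimal constant can be attained by a rule that is not told $N$ and keeps all peers connected at all times. Departures are outside our model, and the amount of reassignment they require remains open.

## Appendix

Expectations for a single step are conditional on the past. When a martingale estimate relies on a property that holds w.h.p., we stop the process when that property first fails.

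### A. Proof of Theorem 1

Fix $X\ge1$, and let $1\le x\le X$, $n\ge X^2$ and $\sigma=1-1/(2X)$. The trace of a peer of depth exactly $x$ contains a broken edge with probability at least $x/n-x^2/(2n^2)\ge\sigma x/n$.

Suppose $a_j(v)$ is the first broken edge in the trace of $v$, and $d'(v)\le x$. If $w$ takes the flow in the layer of $a_j(v)$, then (1) gives $d(v)\le x-1$. Otherwise, a parent in another layer has depth at most $x-j-2$. For given $v$ and $j$, the probability that $a_j(v)$ is broken and such a parent is drawn is at most $cA_n(x-j-2)/n^2$.

The new peer has depth at most $x$ with probability at most $MA_n(x-1)/n$. Summing over $v$ and $j$,
$$E[A_{n+1}(x)]\le A_n(x)-\frac{\sigma x}n\big(A_n(x)-A_n(x-1)\big)+\frac1n\Big(A_n(x-1)+c\sum_{z<x}A_n(z)\Big).\tag{6}$$
The right side is nondecreasing in each $A_n(z)$.

The identity $x\binom xk=(k+1)\binom x{k+1}+k\binom xk$ shows that (2) is solved by
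$$\Lambda(x)=\sum_k\binom{x+1}{k+1}\frac{c^k}{k!}\le(x+1)\sum_k\frac{(cx)^k}{k!^2}\le(x+1)e^{2\sqrt{cx}}.$$
By (2), the function $b(x)=X^2\sigma^{-x}\Lambda(x)$ satisfies
$$\sigma x\big(b(x)-b(x-1)\big)\ge b(x-1)+c\sum_{z<x}b(z).$$
Clearly $A_n(x)\le b(x)$ when $n\le X^2$ or $x=0$. Induction on $n$ using (6) gives $E[A_n(x)]\le b(x)$ for all $n$ and all $x\le X$. Since $\sigma^{-X}\le2$, taking $x=X$ gives the stated bound. The second claim follows from Markov's inequality.

If loops are allowed, the same argument gives (6) with $n+1$ in the denominators, and the induction is unchanged. ∎

### B. Proof of Lemma 2

A *fork* is an ordered pair of directed paths in the flow graph, possibly trivial, that start at a common *apex* and are otherwise vertex-disjoint. Let $B_n(r)$ count the forks with at most $r$ edges at time $n$.

If the $k$-traces of $v$ and $v'$ share an edge, then $v,v'$ are the ends of a fork with at most $2k$ edges. Hence $\sum_eZ_k(e)^2\le kB_n(2k)$. It suffices to show that
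$$E[B_n(r)]\le n\beta(r),\qquad\text{where }\beta(r)=e^{8M^2\sqrt r}.$$

Deleting edges creates no forks. After step $n$, a fork with at most $r$ edges is of one of three kinds.

*It avoids $w$, or enters and leaves $w$ in the same layer.* Such forks correspond injectively to old forks. An old fork with exactly $r$ edges does not contribute if one of its edges is broken. This has probability at least $r/(Mn)$, since some layer contains $r/M$ of its edges.

*Its apex is $w$.* A nontrivial branch is determined by a pair $(v,j)$ with $j<r$ and $a_j(v)$ broken. There are at most $nr$ pairs, each with probability $1/n$, and two branches use different layers. The expected number of these forks is at most $(1+r)^2$.

*It enters $w$ from some $u_m$, and then stops or leaves in another layer.* Suppose $i\ge0$ edges follow $w$. Removing $w$ and these edges leaves an old fork with at most $r-1-i$ edges and with $u_m$ as an end. The expected number of continuations with $i$ edges is at most 1, independently of $u_m$. Summing over $m$, $i$ and the two ends gives at most $(2M/n)\sum_{z<r}B_n(z)$.

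For $1\le r\le n$, the resulting bound is nondecreasing in each $B_n(z)$. The induction hypothesis therefore gives
$$E[B_{n+1}(r)]\le n\beta(r)+(1+r)^2-\frac rM\big(\beta(r)-\beta(r-1)\big)+2M\sum_{z<r}\beta(z).$$
For $z\le r$ we have $\beta(z)/\beta(z-1)\ge1+4M^2/\sqrt r$. Thus
$$\beta(r)-\beta(r-1)\ge\frac{4M^2}{\sqrt r}\beta(r-1),\qquad\sum_{z<r}\beta(z)\le2\sqrt r\,\beta(r-1).$$
So the last two terms have nonpositive sum. Since $(1+r)^2\le\beta(r)$, the induction step follows.

The remaining cases follow from $B_1(r)=1$, $B_{n+1}(0)=n+1$, and $B_{n+1}(r)=B_{n+1}(n)$ for $r>n$. ∎

### C. Proof of Proposition 1

Call the overlay at time $t$ *expanding* if, for every two layers and every set $S$ of $\lfloor t/2\rfloor$ peers, at least $t/10$ edges of these layers have exactly one end in $S$.

Along a uniform Hamiltonian cycle with a uniform starting point, the indicator of $S$ is a uniform string of weight $|S|$. At most $2^{0.47t+1}$ strings have fewer than $t/10$ changes. A union bound shows that the overlay fails to be expanding with probability at most $4M^22^{0.94t}/\binom t{\lfloor t/2\rfloor}$, which is exponentially small.

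Put $\gamma=10^{-6}/M$ and $\alpha=\gamma^2/(100M)$.

**Claim.** *There is a constant $c_0>0$ with the following property for large $t$. If the overlay is expanding and at most $\alpha t$ flow-$f$ edges lie outside layer $m$, then the new peer takes $f$ outside layer $m$ with probability at least $c_0$.*

Each safe assignment is chosen with probability at least $1/M!$. So it suffices to show that, with probability bounded below, some safe assignment takes $f$ outside layer $m$.

Let $\mathcal E$ be the event that $e_m$ carries $f$ and no other broken edge does. It fails with probability at most $3\alpha$. Let $p$ be the probability that two of the edges $e_l$, $l\ne m$, carry the same flow.

*Case 1: $p\ge\gamma$.* Let $H$ consist of $\lceil\gamma t/(4M)\rceil$ peers with the largest values of $d_f$. With probability at least $\frac\gamma2\cdot\frac\gamma{4M}-3\alpha>0$, two of the other edges share a flow, $u_m$ is the only parent in $H$, and $\mathcal E$ holds.

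In that event, take each flow other than $f$ that occurs on a broken edge from the shallowest corresponding tail. This leaves some layer $l\ne m$ unused. Since $d_f(u_l)\le d_f(u_m)$, it is safe to take $f$ in layer $l$.

*Case 2: $p<\gamma$.* Fix $l\ne m$, and let $p_g$ be the fraction of layer-$l$ edges carrying $g$. Each flow has $t-1$ edges. So $e_l$ shares its flow with another broken edge with probability at least $\sum_gp_g(1-p_g)/M-o(1)$. This probability is at most $\gamma+3\alpha$. Hence $p_g\ge1-2M\gamma$ for some $g$, and necessarily $g\ne f$.

Put
$$q=P\big[d_f(u_l)\le d_f(u_m)\text{ and }d_g(u_m)\le d_g(u_l)\big].$$
By symmetry between $u_l$ and $u_m$, each level set of $d_f$ or $d_g$ has at most $\sqrt{2q}\,t$ peers.

Let $S$ and $S'$ consist of $\lfloor t/2\rfloor$ peers with the smallest values of $d_f$ and $d_g$, respectively. Both inequalities hold when $u_l\in S\setminus S'$ and $u_m\in S'\setminus S$. Hence $|S\triangle S'|\le2\sqrt q\,t$.

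A flow-$f$ edge with exactly one end in $S$ has an end at depth $\max_Sd_f$. The same holds for $g$ and $S'$. A peer meets two edges of each layer, so the number of edges of layers $m$ and $l$ with exactly one end in $S$ is at most
$$4\sqrt{2q}\,t+2|S\triangle S'|+(\alpha+2M\gamma)t+1\le(10\sqrt q+3M\gamma)t.$$
Expansion now gives $\sqrt q\ge1/200$.

With probability at least $q-\gamma-2M\gamma-3\alpha\ge q/2$, both inequalities hold, $\mathcal E$ holds, $e_l$ carries $g$, and no two broken edges share a flow. It is then safe to take $f$ in layer $l$ and $g$ in layer $m$, keeping the flows of the other broken edges. This proves the claim.

Put $\alpha'=\min(\alpha/2,c_0/4)$. The number of flow-$f$ edges outside layer $m$ never decreases. If it is at most $\alpha'n$ at time $n$, then it is at most $\alpha t$ at every time $t\in[n/2,n]$. By the claim and Azuma's inequality, this has probability $o(1)$.

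So w.h.p. every layer misses more than $\alpha'n$ edges of every flow. The proposition follows with $a_0=\alpha'/M$. ∎

### D. Proof of Proposition 2

**(a)** Consider a peer of finite depth $x$ and the next $r\le N/8$ steps. Put $s=8rx/N+30\ln N$. By Lemma 1, until its depth exceeds $x+s$, each step increases it by at most one, and does so with probability at most $2(x+s)/N$. These probabilities sum to at most $s/2$.

A Chernoff bound shows that the depth exceeds $x+s$ with probability at most $e^{-s/6}\le N^{-5}$. So w.h.p., for all peers and all such intervals, a depth $x$ grows to at most
$$(1+8r/N)x+30\ln N.\tag{7}$$

Apply (7) to the target before a rescue, Lemma 1 at the rescue, and (7) to the rescued peer afterward. One round turns a bound $x$ into at most $e^{16r/N}(x+k+60\ln N)$. Iterating gives (5).

The single exceptional event in the statement is the failure of (3), (7) or one of the hypotheses.

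**(b)** At least $A'=(A-1)/M$ targets receive the flow in a common layer, which we may assume is not $m_1$. Until $aN/2$ peers of $U_1$ are rescued, each step rescues a new one with probability at least $aA'/(2N)$. So w.h.p. the first round rescues at least $a\rho A'/4$ of them. Use these as targets for $U_2$ in the second round.

**(c)** A peer that is neither rescued nor stuck has $k$ distinct edges in its $k$-trace. At least $k/M$ of them lie in one layer, and $A$ targets receive the flow in a different layer. So a step rescues it with probability at least
$$\frac{kA}{MN^2}.\tag{8}$$

Let $X_n$ count the peers of $U_i$ first rescued by the breaking of two edges in step $n$. Suppose fewer than $2A$ peers of $U_i$ are rescued in the round. By (4), at least $aN/4$ of its peers are neither rescued nor stuck at each good time. By (3) and (8), the conditional means of the $X_n$ then sum to at least $3A$, while $\sum X_n<2A$.

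On the other hand,
$$X_n\le\sum_{m\ne l}Z_k(e_m)\,\mathbf 1\{e_l=a_0(y)\text{ for some }y\in Y\}.$$
By independence of the layers and Lemma 2, the unconditional second moment of $X_n$ is $O(Ae^{K\sqrt k}/N)$. So the martingale obtained by centering the $X_n$ has variance $O(Ae^{K\sqrt k})$. By Chebyshev's inequality, a deviation of size $A$ has probability $O(e^{K\sqrt k}/A)$.

**(d)** By (8), a peer present at the start escapes rescue with probability at most $e^{-a\rho J/(4M)}=o(1/N)$.

It remains to treat the peers that arrive during the round, which we call *recent*. We show that w.h.p. every connected set of recent peers in the overlay has size $O(\ln N)$.

In each layer, assign each recent peer to the edge, present at the start of the round, inside which it lies. Join two recent peers if one of them drew the other as a parent, or if both drew the same old parent in the same layer. Recent peers assigned to the same old edge are connected in this auxiliary graph. So it suffices to bound its components.

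First suppose the round has $r\le N/(100M^2)$ steps. Consider a fixed tree on $s$ recent peers, and specify for each tree edge the type of join and its layer. The specified conditions constrain independent uniform draws. In each layer they form a forest of equalities between draws and prescribed values, so they hold together with probability at most $(2/N)^{s-1}$. There are at most $2M$ specifications per edge. The expected number of such trees is therefore at most
$$\binom rs s^{s-2}\Big(\frac{4M}N\Big)^{s-1}\le N\Big(\frac{4eMr}{N}\Big)^s,$$
which is $o(1)$ for $s=\lceil\ln N\rceil$.

No peer is stuck and $J>s$, so the trace of every recent peer reaches an old peer within $s$ edges. Its depth therefore exceeds (5) by at most $s$.

For a longer round, apply the rescue argument and this bound to its last $\lfloor N/(100M^2)\rfloor$ steps. Every peer present at the start of these steps is rescued in them, and hence satisfies (5). ∎

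### E. Proof of Proposition 3

There are no cycles at time $n_0$. So every later cycle is obtained from a born cycle by subdividing edges.

The birth of a cycle of length at most $MJ$ requires that, for some $l\ne m$, the edge $e_l$ lie in the $MJ$-trace of $u_m$. This has probability at most $M^2J/n$. The expected number of such births after $n_0$ is $o(\ln^2N)$, which proves the first claim.

While the first claim holds, a step breaks two edges of one such cycle with probability at most $(MJ\ln N)^2/n^2$. So w.h.p. this never happens.

On that event, no careful assignment gives birth to a cycle of length at most $J$. If some broken flow-$f$ edge has a connected tail, then $w$ is connected and no cycle is born. Otherwise, suppose that every choice of a broken flow-$f$ edge $e$ gives birth to such a cycle. Then the first broken edge in the trace of the tail of $e$ is some $e'\ne e$, among the first $J-1$ edges. The map $e\mapsto e'$ has a periodic orbit of size between 2 and $M$. This gives a cycle of length at most $MJ$ with two broken edges, a contradiction.

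All other assignments after $n_0$ have no two close parents, so any cycle they give birth to is longer than $L$. This proves the remaining claims. ∎

### F. Proof of Proposition 4

Fix $f$. Let $P_n$ be the set of peers that are $f$-near at time $n$ but not $g$-near for any $g\ne f$. Put
$$y_n=(1-2\epsilon)\frac nN,\qquad\theta_n=\frac{2c}{y_n\ln N},\qquad x_0=\ln^{1.9}N,\qquad\Gamma=\exp(\ln^{0.7}N).$$
Note that $\kappa=n\theta_n$ does not depend on $n$. We track
$$\Phi_n=\sum_{v\in P_n}\phi_n(d(v)),\qquad\text{where }\phi_n(x)=e^{-\theta_n(x-x_0)^+}.$$
The decrease of $\theta_n$ compensates for the lengthening of paths.

**Near peers are rare.** Let $\nu_n$ be the fraction of near peers. Theorem 1 gives $E[\nu_n]\le N^{-\epsilon^2/2+o(1)}$ for $n_0/2\le n\le N$. So w.h.p. $\sum\nu_n\le N^{1-\epsilon^2/3}$ over this range.

Call a time *regular* if it is good and $\nu_n\le N^{-\epsilon^2/6}$. By (3), w.h.p. only $o(N/\ln N)$ times in this range are not regular.

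By (1), an existing peer can become $g$-near only if an edge of its $h$-trace in flow $g$ is broken and a parent in another layer is $g$-near. So a given peer of $P_n$ becomes near in another flow with probability at most $M^2h\nu_n/n$, and
$$\sum_n M^2h\nu_n/n=o(1).\tag{9}$$

**The initial value.** Run the proof of Theorem 2 with $n_0$ in place of $N$, and stop doubling when $U_1$ has $\exp(\ln^{0.8}N)$ targets. This happens before time $0.9n_0$. By (5), these targets, which form a set $Y$, have depth $O(\ln^{1.8}N)$ until time $n_0$.

At each regular time in $[0.9n_0,n_0)$, with probability at least $|Y|/(2n_0)$, the incoming edge of some $y\in Y$ is broken and no other parent is near. Safety then forces $w$ to take $f$ in that layer, so $w\in P_{n+1}$ and $d'(w)\le d(y)$.

W.h.p. this produces $\Omega(|Y|)$ peers. By (7) and (9), w.h.p. at least half of them belong to $P_{n_0}$ and have depth at most $x_0$. Thus
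$$\ln\Phi_{n_0}\ge\tfrac12\ln^{0.8}N.\tag{10}$$

**A stopping time.** Let $\tau$ be the first time $n\ge n_0$ at which
$$\Phi_n<\max\big(\Gamma^2,N^{y_n/2-\epsilon^2}\big).$$
Below we assume $n_0\le n<\min(\tau,n_1)$, and all $o(1)$ terms are uniform in $n$.

Since $y_n\le1-2\epsilon$, we have $((1-y_n)^2-\epsilon^2)/(2y_n)\ge3\epsilon^2/2$. Hence the peers of depth at least $h-J-2$ have total weight at most
$$N\phi_n(h-J-2)=N^{1-(1-\epsilon^2)/(2y_n)+o(1)}\le N^{-\epsilon^2/3}\Phi_n.\tag{11}$$

**Peers already in $P_n$.** For $v\in P_n$, let $\xi_v$ indicate that its trace contains a broken edge, so $E[\xi_v]\le d(v)/n$. The tail of such an edge is $f$-near. So either the assignment is careful, or that tail is the only near parent and supplies $f$. In both cases, $d'(v)\le d(v)+\xi_v$.

If $v\in P_{n+1}$, its weight is therefore multiplied by at least $e^{\delta_v}$, where
$$\delta_v=\theta_{n+1}\Big(\frac{(d(v)-x_0)^+}n-\xi_v\Big)=o(1).$$
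Put $\tilde\Phi_n=\sum_{v\in P_n}\phi_n(d(v))e^{\delta_v}=(1+o(1))\Phi_n$. Let $\bar\delta_n$ be the average of the $\delta_v$ with weights $\phi_n(d(v))$. Jensen's inequality gives $\ln\tilde\Phi_n\ge\ln\Phi_n+\bar\delta_n$. Moreover,
$$E[\bar\delta_n]\ge-\frac{\theta_nx_0}n=-o(1/\kappa),\qquad E[\bar\delta_n^2]\le\frac{2\theta_n^2h}n.\tag{12}$$
These second moments sum to $O((\ln\ln N)^2)$.

Let $\lambda_n$ be the share of $\tilde\Phi_n$ held by peers in $P_n\setminus P_{n+1}$. Such a peer either becomes near in another flow, or has depth $h$ and $\xi_v=1$. By (9) and (11), the conditional means of the $\lambda_n$ sum to $o(1)$. So w.h.p. $\sum\ln(1-\lambda_n)\ge-1$.

**Peers entering $P_{n+1}$.** Call a pair $(v,j)$ with $j<J$ *admissible* if $a_j(v)$ exists, neither $v$ nor the tail of $a_j(v)$ is near, and $Z_J(a_j(v))\le\Gamma$. An admissible pair *succeeds* in a step if all of the following hold:

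- $a_j(v)$ is the only broken edge in the $J$-trace of $v$;
- exactly one parent $u$ is near, and it satisfies $u\in P_n$ and $d(u)\le h-J-2$;
- no two parents are close.

In that case $w$ takes $f$ from $u$. The trace of $u$ has no broken edge, since the tail of such an edge would be another near parent. So $d'(v)=d(u)+j+2\le h$. No parent is near in another flow, so $v\in P_{n+1}$.

Let $G_n$ be the sum of $\phi_n(d(u))e^{-\theta_n(j+2)}$ over the successful pairs. Then $G_n\le M\Gamma$, and
$$\ln\Phi_{n+1}\ge\ln\Phi_n+\bar\delta_n+\ln(1-\lambda_n)+\ln(1+G_n/\tilde\Phi_n).\tag{13}$$

Now suppose $n$ is regular. Fix $j<J$ and $u\in P_n$ with $d(u)\le h-J-2$. For all but $o(n)$ peers $v$, the pair $(v,j)$ is admissible and the tail of $a_j(v)$ is not close to $u$. Indeed, the exceptions are:

- at most $\nu_nn$ near peers;
- at most $N^{2/3}$ stuck peers, by (4) and Proposition 3;
- at most $\sum_eZ_J(e)^2/\Gamma=o(n)$ peers with $Z_J(a_j(v))>\Gamma$;
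- at most $M\Gamma(\nu_nn+(2M)^{L+1})=o(n)$ further peers for which the tail of $a_j(v)$ is near, or is close to $u$.

For any other $v$, there are $c$ layers not containing $a_j(v)$. For each of them, with probability $1/n^2$, the edge $a_j(v)$ is broken and $u$ is the parent in that layer. The broken edge leaving $u$ is not in the $J$-trace of $v$, because $v$ is not near. The remaining $M-2$ draws satisfy the conditions for success with probability $1-o(1)$.

Using (11), $\theta_n\to0$ and $\theta_nJ\to\infty$, we obtain
$$E[G_n]=(1+o(1))\frac cn\,\Phi_n\sum_{j<J}e^{-\theta_n(j+2)}=(1+o(1))\frac c\kappa\,\Phi_n.$$
The same count gives $E[G_n]\le c\Phi_n/\kappa$ whether or not $n$ is regular.

**Summing the increments.** Since $\Phi_n\ge\Gamma^2$, the last term of (13) equals $(1+o(1))G_n/\Phi_n$ and is $O(1/\Gamma)$. Its conditional second moments therefore sum to $o(1)$. Since $1/\kappa=O(\ln N/N)$, the irregular times reduce the sum of its conditional means by $o(1)$.

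By (12), (13) and Doob's maximal inequality, w.h.p. for all $n_0\le n\le\min(\tau,n_1)$,
$$\ln\Phi_n\ge\ln\Phi_{n_0}+(1-o(1))\frac{c(n-n_0)}\kappa-\ln^{0.1}N.$$
Here $cn/\kappa=(y_n/2)\ln N$ and $y_{n_0}=o(1)$. Together with (10), this rules out $\tau\le n_1$. Writing $y=y_{n_1}$, we conclude that $\Phi_{n_1}\ge N^{y/2-o(1)}$.

**From the potential to a count.** There are only $O(\ln^2N)$ depths up to $h$. So some depth $x=s^2D\le h$ contributes at least $N^{y/2-o(1)}$ to $\Phi_{n_1}$. Since $\phi_{n_1}(x)=N^{-s^2/(2y)+o(1)}$,
$$A_{n_1}(x)\ge N^{y/2+s^2/(2y)-o(1)}.$$
By Theorem 1 and Markov's inequality, w.h.p. $A_{n_1}(s^2D)\le N^{s+o(1)}$ simultaneously for all depths up to $h$. Comparing exponents gives $(s-y)^2=o(1)$.

Hence $A_{n_1}(h)\ge N^{y-o(1)}$. Since $y=1-3\epsilon+2\epsilon^2-o(1)$, this is at least $N^{1-3\epsilon}$ for large $N$. ∎
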